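# Promptness Cutoffs for Guarded Protocols by a Change of Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the cutoff theorems of Jacobs, Sakr and Zimmermann for guarded protocols under bounded fairness. In a finite system, time may be counted in moves of the processes that the specification observes. Under local bounded fairness, satisfaction of Prompt-LTL∖X therefore depends only on the fair traces, and the cutoffs follow from constructions that ignore time. For $h$ indices, the cutoff is $2|Q_B|+h$ for disjunctive systems and $h+1$ for initializing conjunctive systems. Under global bounded fairness, the first holds for LTL∖X, and the second holds for Prompt-LTL∖X if every cycle of the replicated template contains its initial state. We also show that the remaining disjunctive case has no cutoff independent of the formula, and we correct the same authors' reduction for token passing systems.

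## 1 Introduction

A concurrent protocol is usually meant to work for any number of participants. Whether it does is undecidable in general [10], but some classes of protocols have a *cutoff*: a size from which on all instances satisfy the same specifications. Emerson and Kahlon [5] found cutoffs for guarded protocols, and Außerlechner, Jacobs and Khalimov [2] extended them to fair runs. Similar results exist for token passing [1, 4, 6].

Jacobs, Sakr and Zimmermann [7] (see also [9]) proved cutoffs for Prompt-LTL∖X, the next-free fragment of a logic that bounds the waiting time for eventualities [8]. They go through the constructions of [2, 5] and estimate, for each of them, how much it stretches a run and how much it weakens the fairness bound. We show that under local bounded fairness none of these estimates is needed.

**Motivating Example.** Consider $\mathbf G(\neg\mathit{try}\lor\mathbf F_{\mathbf p}\,\mathit{crit})$ for a process whose only transition from $\mathit{try}$ leads to $\mathit{crit}$. A run may violate this formula for every bound, because other processes circle for longer and longer while this one waits. But such delays are excluded by bounded fairness, and they can be removed by cutting out repeated circles. So it does no harm if a construction introduces them.

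**Contributions.** We reprove the main result of [7], the cutoffs for guarded protocols (Theorems 2–5 and Tables 1–2 there), for every number $h$ of indices:

| | Local bounded fairness | Global bounded fairness |
|---|---|---|
| Disjunctive, LTL∖X | $2\lvert Q_B\rvert+h$ | $2\lvert Q_B\rvert+h$ |
| Disjunctive, Prompt-LTL∖X | $2\lvert Q_B\rvert+h$ | open in [7] |
| Conjunctive and initializing, both logics | $h+1$ | $h+1$, if $B$ is bounded initializing |

The proof in [7] uses a stuttering theorem and eleven lemmas. Ours, in Sections 2–5, uses a stuttering lemma, a change of clock (Theorem 1), and one construction for each kind of guard. The change of clock is the new ingredient, and it removes bounded stutter equivalence from the argument. Each construction both adds and removes processes, so the separate monotonicity lemmas disappear too. The only results we import are two textbook facts on $\omega$-regular languages, used for a single entry of the table.

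The ideas inside the constructions are not ours. Flooding a state is from [5]. Evacuating it, and letting processes take turns on one local run, are from [2]. Shortening a run between repeated states is standard, and is suggested for LTL∖X in [7, Remark 2].

Two supplements are not needed for the main proof. Section 6 shows that the four-process reduction for token passing [7, Theorem 6] fails as stated, and proves a replacement. Appendix A shows that the open entry cannot be filled by a number independent of the formula.

## 2 Prompt-LTL∖X and Stuttering

### 2.1 Prompt-LTL∖X

Formulas are built from literals $a,\neg a$ with $\land,\lor,\mathbf U,\mathbf R$ and $\mathbf F_{\mathbf p}$. They are evaluated on an infinite word $w$, at a position $i$, with a bound $k$:
$$(w,i,k)\models\mathbf F_{\mathbf p}\varphi\quad\text{iff}\quad(w,e,k)\models\varphi\text{ for some }e\in[i,i+k].$$
The other operators, and the derived $\mathbf F$ and $\mathbf G$, have their LTL meaning. LTL∖X is the fragment without $\mathbf F_{\mathbf p}$. We abbreviate $(w,0,k)$ to $(w,k)$.

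### 2.2 Stuttering

The following is a one-sided form of [7, Theorem 1], proved by the usual induction for stutter invariance [3].

**Lemma 1 (Stuttering).** *Let $w=\alpha_0^{n_0}\alpha_1^{n_1}\cdots$ and $w'=\alpha_0^{m_0}\alpha_1^{m_1}\cdots$, where the $\alpha_l$ are letters, $n_l\ge1$ and $1\le m_l\le d$. Write $i\sim j$ if position $i$ of $w$ and position $j$ of $w'$ lie in blocks with the same index $l$. If $i\sim j$ and $(w,i,k)\models\varphi$, then $(w',j,dk)\models\varphi$.*

*Proof.* Given $e\ge i$, let $e'\ge j$ be least with $e\sim e'$. Then

$(*)$ every position in $[j,e')$ is related to a position in $[i,e)$.

Moreover, $e'-j\le d(e-i)$, because $[j,e')$ meets at most $e-i$ blocks.

We use induction on $\varphi$. Literals, $\land$ and $\lor$ are immediate. If $e$ witnesses $\psi\mathbf U\chi$ at $i$, then $e'$ witnesses it at $j$ by $(*)$. If $e\le i+k$ witnesses $\mathbf F_{\mathbf p}\psi$, then so does $e'\le j+dk$.

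For $\psi\mathbf R\chi$, take any $e'\ge j$. Since $(*)$ does not depend on block lengths, we may exchange the words and find $e\ge i$ with $e\sim e'$ such that every position in $[i,e)$ is related to one in $[j,e')$. In $w$, either $\chi$ holds at $e$ or $\psi$ holds somewhere in $[i,e)$. So in $w'$, either $\chi$ holds at $e'$ or $\psi$ holds somewhere in $[j,e')$. ∎

*Remark 1.* Theorem 1 of [7] assumes instead that $n_l\le dm_l$ and $m_l\le dn_l$. Cutting both $l$-th blocks into $\min(n_l,m_l)$ nearly equal pieces gives blocks of length at most $d$. Lemma 1 thus proves that theorem for the refined blocks, and in particular shows that $(w,k)\models\varphi$ implies $(w',dk)\models\varphi$. Some refinement is necessary. If $w=w'=\emptyset^3\{a\}^\omega$ has first block $\emptyset^3$ and $d=k=1$, then $2\sim0$, but $\mathbf F_{\mathbf p}a$ holds at position 2 and fails at position 0.

## 3 Guarded Protocols and Parameterized Model Checking

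### 3.1 System Model

Templates $A$ and $B$ have disjoint finite state sets $Q_A,Q_B$ and initial states $\mathsf{init}_A,\mathsf{init}_B$. Each local transition carries a guard $(\exists,H)$ or $(\forall,H)$ with $H\subseteq Q_A\cup Q_B$. The system $A\|B^n$ consists of the processes $A,B_1,\dots,B_n$.

A *move* is a process together with one of its local transitions. It can be executed if the process is in the source state and some other process (for $\exists$) or every other process (for $\forall$) is in $H$. A *run* is an infinite sequence of moves, one per step, executable from the initial global state. Finite runs play no role under fairness. A process that does not move at moment $t$ *rests* in its state at $t$.

A system is *disjunctive* if all guards are existential. It is *conjunctive* if all guards are universal and contain both initial states. As in [7], conjunctive systems are assumed to be *initializing*: a process that moves infinitely often is in its initial state infinitely often. The template $B$ is *bounded initializing* if each of its cycles contains $\mathsf{init}_B$.

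### 3.2 Bounded Fairness and Cutoffs

Fix $h$. The processes $A,B_1,\dots,B_h$ are *observed*, and the others are *hidden*. The atomic propositions are the states of observed processes. By symmetry, this covers the $h$-indexed specifications of [7]. A run is read as the word of observed states before each step.

There are two fairness notions $f$. For $f=lb$ (local), the observed processes are *constrained*; any non-empty subset of them would do equally well. For $f=gb$ (global), all processes are constrained. A run is *fair* if every process moves infinitely often. It is *$b$-fair* if, in addition, each constrained process moves in any $b$ consecutive steps. Define
$$S\models_f\varphi\quad\text{iff}\quad\forall b\ \exists k:\ (x,k)\models\varphi\text{ for all $b$-fair runs $x$ of }S.$$
(The windows in [7] have $b+1$ steps, which gives the same relation.) A number $c$ is a *cutoff* for a set of formulas if $A\|B^n$ and $A\|B^c$ satisfy the same formulas of the set for all $n\ge c$.

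### 3.3 Changing the Clock

Cut a fair run $x$ after every observed move, and call the pieces *segments*. The *trace* $\mathrm{tr}(x)$ is the sequence of observed moves. It determines the observed states before each of these moves, and we read it as the word of those states. The word of $x$ repeats the $l$-th letter of $\mathrm{tr}(x)$ once for each step of the $l$-th segment. Let $\mathrm{Tr}(S)$ be the set of traces of fair runs of $S$.

A fair run is *$b$-paced* if each constrained process moves in any $b$ consecutive segments.

**Theorem 1 (Change of Clock).** *For $S=A\|B^n$, $f\in\{lb,gb\}$ and $\varphi$ in Prompt-LTL∖X,*
$$S\models_f\varphi\quad\text{iff}\quad\forall b\ \exists k:\ (\mathrm{tr}(x),k)\models\varphi\text{ for all $b$-paced runs $x$ of }S.$$

*Proof.* ($\Leftarrow$) A $b$-fair run $x$ is $b$-paced, and its segments have at most $b$ steps. By Lemma 1, $(\mathrm{tr}(x),k)\models\varphi$ implies $(x,bk)\models\varphi$.

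($\Rightarrow$) Call two segments of runs of $S$ *alike* if they start in the same global state, end in the same global state, and use the same set of moves. There are finitely many classes, so for some $N$ each class has a member with at most $N$ steps. Given $b$, let $k$ be a bound that works for all $N(b+1)$-fair runs.

Let $x$ be $b$-paced, and replace each segment by an alike one with at most $N$ steps. The result is a $b$-paced run $y$ with the same trace. Any $N(b+1)$ consecutive steps of $y$ contain $b$ whole segments, so $y$ is $N(b+1)$-fair and $(y,k)\models\varphi$. Lemma 1 with $d=1$ gives $(\mathrm{tr}(x),k)\models\varphi$. ∎

**Corollary 1.** *If $\mathrm{Tr}(S)=\mathrm{Tr}(S')$, then $S$ and $S'$ satisfy the same Prompt-LTL∖X formulas under $lb$, and the same LTL∖X formulas under $gb$.*

*Proof.* Under $lb$, whether a fair run is $b$-paced depends only on its trace. So Theorem 1 gives the first claim.

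For the second, we show that for $\varphi$ in LTL∖X, both $\models_{lb}$ and $\models_{gb}$ mean that all fair runs satisfy $\varphi$. LTL formulas define $\omega$-regular languages [11], so the fair runs violating $\varphi$ form such a language. A non-empty $\omega$-regular language contains a word $uv^\omega$ [3]. In a fair run $uv^\omega$ every process moves in $v$, so the run is $|uv|$-fair under both notions. ∎

## 4 Cutoffs for Disjunctive Systems

### 4.1 Replaying a Run

The definitions in this subsection serve both kinds of guards. Fix a fair run $x$ of $A\|B^n$ with $n>h$, and let $\tau_t$ be the local transition taken at moment $t$.

A *track* is an infinite set $Z$ of moments at which hidden processes move, such that $(\tau_t)_{t\in Z}$ is a path of $B$ from $\mathsf{init}_B$. For example, the moves of one hidden process form a track. A track *rests in $q$ at $t$* if $t\notin Z$ and its transitions before $t$ lead to $q$.

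The *replay* of a list of $r$ tracks has one hidden process per track. It goes through the moments $t$ of $x$ in order. An observed move is kept. A hidden move is replaced by executions of $\tau_t$, one after another, by those processes whose tracks contain $t$ (possibly none). Provided all guards hold, the replay is a fair run of $A\|B^{h+r}$ with trace $\mathrm{tr}(x)$.

A process *departs* from $q$ when it takes a transition with source $q$, possibly a self-loop. If $p$ departs from $q$ at the moments $t_0<t_1<\cdots$, then its moves in $[t_i,t_{i+1})$ form its *$i$-th loop* at $q$. If there is a last departure, its moves from that moment on form its *tail*. Otherwise the tail is empty.

### 4.2 The Cutoff

**Theorem 2 (Disjunctive Cutoff).** *For disjunctive systems, $c=2|Q_B|+h$ is a cutoff for Prompt-LTL∖X under $lb$ and for LTL∖X under $gb$.*

This follows from Corollary 1 and the next lemma, applied once from size $n$ to size $c$ and once from $c$ to $n$.

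**Lemma 2.** *For disjunctive systems, $\mathrm{Tr}(A\|B^n)\subseteq\mathrm{Tr}(A\|B^m)$ whenever $n>h$ and $m\ge2|Q_B|+h$.*

*Proof.* Let $x$ be a fair run of $A\|B^n$, and let $q$ be a state visited by a hidden process. Among the hidden processes, let $p$ be one that is in $q$ first, and let $p'$ be one that departs from $q$ last or infinitely often. Define two tracks $Z_{q,0}$ and $Z_{q,1}$, where $Z_{q,e}$ consists of

- the moves of $p$ before it is first in $q$,
- the loops of $p'$ at $q$ whose index has parity $e$, and
- the tail of $p'$.

These parts follow each other in time and meet in $q$. Each track is infinite, since there are infinitely many loops or an infinite tail.

We claim that *whenever a hidden process rests in $q$ at a moment $t$, so does one of these two tracks.* By fairness, that process departs from $q$ after $t$, and hence so does $p'$. Let $t_i$ be the first departure of $p'$ after $t$. The track $Z_{q,\,i\bmod2}$ has reached $q$ by moment $t$ and skips loop $i-1$, if there is one. So it rests in $q$ at $t$.

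We have at most $2|Q_B|$ tracks. Pad the list to length $m-h$ by repeating one of them, and replay it. In $x$, the guard of $\tau_t$ is satisfied by a process that rests at $t$. If this process is observed, it rests in the same state in the replay. If it is hidden, a track does so by the claim. In both cases the guard holds for every execution of $\tau_t$. ∎

## 5 Cutoffs for Conjunctive Systems

**Theorem 3 (Conjunctive Cutoff).** *For initializing conjunctive systems, $h+1$ is a cutoff for Prompt-LTL∖X under $lb$. If $B$ is bounded initializing, it is also a cutoff under $gb$.*

Again we apply one lemma in both directions. Corollary 1 then gives the first statement, and Theorem 1 gives the second.

**Lemma 3.** *For initializing conjunctive systems, $n>h$ and $r\ge1$, every fair run $x$ of $A\|B^n$ has the same trace as a fair run $y$ of $A\|B^{h+r}$. If $B$ is bounded initializing and $x$ is $b$-paced under $gb$, then $y$ can be chosen $r|Q_B|b$-paced.*

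*Proof.* Take a hidden process $p$. Its moves split into infinitely many loops at $\mathsf{init}_B$. Give the $i$-th loop to track $i\bmod r$, and let $y$ be the replay of these $r$ tracks. While one track follows $p$, all the others rest in $\mathsf{init}_B$. So a process that moves in $y$ sees only $\mathsf{init}_B$ and states that the original mover saw in $x$. Hence its guard holds.

Under the additional assumptions, any $|Q_B|$ consecutive moves of $p$ include a departure from $\mathsf{init}_B$, since otherwise their source states would contain a cycle avoiding it. Thus $p$ starts at least $r$ loops in any $r|Q_B|b$ consecutive segments, and every track moves in the corresponding segments of $y$. ∎

This completes the proof of the cutoffs for guarded protocols.

## 6 Token Passing Systems

### 6.1 System Model

Each state of a finite process $T$ carries a token bit. Internal transitions keep the bit, sends change it from 1 to 0, and receives change it from 0 to 1. For a finite directed graph $G$ without self-loops, $T_G$ runs a copy of $T$ on each vertex, from initial states with exactly one token. A move is an internal transition, or a simultaneous send and receive along an edge.

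We observe $h\ge1$ vertices. A move is observed if an observed process takes part in it, and the trace records only the transitions of observed participants. Following [7], we take $f=gb$ and read "moves" as "receives the token" in the definitions of fair, $b$-fair and $b$-paced. Theorem 1 holds for $T_G$ with the same proof.

A *route* is a pair $(i,j)$ of observed vertices, possibly equal, joined by a walk whose interior is non-empty and hidden. For hidden $v$, let $R(v)$ be the set of routes that have such a walk through $v$. For $h=2$, the *connectivity vector* [4] records the routes and the edges between observed vertices.

### 6.2 Cutoff Results

Theorem 6 of [7] asserts that, given $T$, $G$ and $\varphi$ with $h=2$, some graph with four vertices and the same connectivity vector gives the same verdict on $\varphi$.

**Proposition 1.** *This assertion is false, even for LTL∖X.*

*Proof.* Let $T$ have two states, one per token bit, with a send and a receive between them. Observe $i$ and $j$ in the graph $G$ with edges
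$$i\leftrightarrow j,\qquad i\leftrightarrow u,\qquad j\leftrightarrow v,\qquad i\to w\to j.$$
Let $t_i,t_j$ denote possession of the token, let $z=\neg t_i\land\neg t_j$, and let
$$\varphi=\mathbf F\big(t_i\land(t_i\,\mathbf U\,(z\land(z\,\mathbf U\,t_j)))\big).$$
Every fair run passes the token through $w$, so $T_G\models_{gb}\varphi$.

In a graph with the same vector, $(i,i)$ and $(j,j)$ are routes. Their walks share no hidden vertex, because $(j,i)$ is not a route. With only two hidden vertices, the walks must therefore use edges $i\leftrightarrow u'$ and $j\leftrightarrow v'$ with $u'\ne v'$. Passing the token along $(i\,u'\,i\,j\,v'\,j)^\omega$ gives a 6-fair run that violates $\varphi$. ∎

The vector omits which routes fairness forces the token to take. Adding this information repairs the reduction. We use the simulation idea of [1, 4, 6]. Only strongly connected graphs matter, since the others have no fair run.

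**Theorem 4 (Token Passing).** *Let $G$ and $G'$ be strongly connected, with the same $h\ge1$ observed vertices, the same edges between them, the same routes, and the same inclusion-minimal sets $R(v)$. Then $T_G$ and $T_{G'}$ satisfy the same Prompt-LTL∖X formulas under $gb$.*

*Proof.* Let $G'$ have $n'$ vertices. By symmetry and Theorem 1, it suffices to turn a $b$-paced run $x$ of $T_G$ into a $3bh^2n'$-paced run $y$ of $T_{G'}$ with the same trace.

A *trip* is a passage of the token along a route. For each route $\rho$, arrange the hidden vertices $v'$ of $G'$ with $\rho\in R(v')$ in a cyclic list. To build $y$, keep the transitions of the observed processes, and send the successive trips with route $\rho$ along walks through the successive vertices of its list. If the token is initially hidden and first reaches the observed vertex $j$, then some route ends in $j$ by strong connectivity. In that case, start the token at a hidden predecessor of $j$ in $G'$.

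Each hidden process of $G'$ follows, at its own speed, the local path of some process of $x$ with the same initial token bit. This path alternates sends and receives forever. So the process can always supply the required action after some internal transitions, which we insert just before it.

Observed processes receive the token in the same segments as before. For a hidden vertex $v'$ of $G'$, choose $v$ in $G$ with $R(v)\subseteq R(v')$. Any $3b$ consecutive segments of $x$ contain a whole trip through $v$, because $v$ receives the token in the middle third and an observed process receives it in each outer third. There are at most $h^2$ routes. So any $3bh^2n'$ consecutive segments contain at least $n'$ trips with a common route $\rho\in R(v')$. In $y$, the trips with route $\rho$ in these segments exhaust its list, and one of them visits $v'$. ∎

Each $R(v)$ is a product $I\times J$, so it is realized by a single hidden vertex with edges from $I$ and to $J$. One such vertex per distinct set gives an equivalent graph with at most $h+4^h$ vertices, and at most $2h$ if $G$ is a unidirectional ring.

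For $h=2$, six vertices suffice: keep the minimal sets, and one further $R(v)$ for each route that they miss. To count them, assign to each non-empty product one of its elements, choosing different elements for the four products of size two. Products with the same assigned element are comparable. Hence there are no more minimal sets than routes that they cover, and we keep at most four hidden vertices.

## 7 Conclusions

Under local bounded fairness, the Prompt-LTL∖X formulas that a guarded protocol satisfies are determined by its fair traces. The cutoffs of [7] then reduce to distributing the loops of a run among new processes. Theorem 1 does not use the form of the guards. Any other cutoff construction for finite systems that preserves the set of fair traces therefore extends to Prompt-LTL∖X under local bounded fairness.

## A The Absence of a Cutoff under Global Bounded Fairness

**Proposition 2.** *There are fixed disjunctive templates $A,B$ and Prompt-LTL∖X formulas $\varphi_m$ over $Q_A$ such that, for all $m\ge2$,*
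$$A\|B^{m-1}\models_{gb}\varphi_m\qquad\text{and}\qquad A\|B^m\not\models_{gb}\varphi_m.$$
*Hence no number is a cutoff for all Prompt-LTL∖X formulas under $gb$.*

*Proof.* Template $A$ starts in $a$ and has the transitions $a\to a$, $a\to a'$ and $a'\to a$. Template $B$ starts in $\iota$ and has $\iota\to\iota$, $\iota\to q$, $q\to s$ and $s\to s$. The guard of $a\to a'$ is $(\exists,\{q\})$, and all other guards are $(\exists,Q_A\cup Q_B)$. Let
$$\varphi_0=\mathit{false},\qquad\varphi_{m+1}=\mathbf G\big(\mathbf F_{\mathbf p}a'\lor\mathbf G(\neg a'\lor\varphi_m)\big).$$
Then $(x,k)\not\models\varphi_m$ iff there are moments $i_1\le j_1\le\dots\le i_m\le j_m$ such that, for each $l$, process $A$ is in $a$ throughout $[i_l,i_l+k]$ and in $a'$ at $j_l$.

Suppose that a $b$-fair run violates $\varphi_m$ with $k=b$. Then $A$ takes $a\to a'$ at $m$ moments that are more than $b$ apart. Each time some process is in $q$, and that process enters $s$ for good within $b$ steps. This requires $m$ different $B$-processes, so $A\|B^{m-1}\models_{gb}\varphi_m$.

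In $A\|B^m$, schedule the processes in rounds $A,B_1,\dots,B_m$, which is $(m+1)$-fair. Given $k$, do the following for $l=1,\dots,m$, with all unspecified moves being self-loops. Wait for $k+1$ rounds. In the next round, move $B_l$ to $q$. In the round after that, move $A$ to $a'$ and $B_l$ to $s$. In one more round, return $A$ to $a$. This run violates $\varphi_m$ with bound $k$. Since $k$ was arbitrary, $A\|B^m\not\models_{gb}\varphi_m$. ∎
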